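# The nonnormal capacity of linear neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly connected networks amplify their input strongly only when their dynamics become slow. We ask what the best-wired network can do. We consider linear networks of $N$ neurons without self-connections, with $\sum w_{ij}^2\le g^2N$ and with no eigenvalue of real part above $r\in[0,1)$. As $N\to\infty$, the largest fraction of orthogonal directions that can be amplified by an arbitrarily large factor is exactly
$$\frac{g^2}{g^2+\big(r+\sqrt2\,(1-r)\big)^2}.$$
The value is the same for sensitive inputs, high-variance outputs and transient gain. Every smaller fraction is reached by exactly balanced networks of excitatory and inhibitory neurons whose transients last a time logarithmic in the gain. At $r=0$, all their synapses can have the same strength. We also find the exact synaptic cost of a whole spectrum of variances, and show that removing all eigenvalue slowing at most doubles it. Finally, at $r=0$ the network with the most high-variance directions is unique, up to a unitary change of basis and an error of vanishing mean square.

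## 1. Introduction

Cortical circuits respond much more strongly to some activity patterns than to others. Recurrent connections can produce this selectivity through eigenvalues close to instability, which make the network slow. They can also produce it through feedforward interactions between patterns, which require a nonnormal connectivity matrix [1–4].

The standard setting for comparing the two mechanisms is
$$dx=(W-1)\,x\,dt+\sqrt2\,d\xi ,\tag{1}$$
where time is measured in units of the neuronal time constant and $\xi$ is a Wiener process. Throughout, a *network* is a real $N\times N$ matrix $W$ with zero diagonal. It is *stable* if all its eigenvalues have real part below 1. It is *balanced* if half of its columns are nonnegative, the other half are nonpositive (Dale's law), and every row sums to zero. Its *power* is $N^{-1}\sum w_{ij}^2$.

Hennequin, Vogels and Gerstner [1] found that the nonnormal part of the amplification is weak in stable random balanced networks, and concluded that fast amplification needs structure. They measured slowing by the largest real part of an eigenvalue, and singled out the power as the resource that amplification draws on. They also asked how many orthogonal inputs a network can be highly sensitive to, and along how many directions it can amplify them. They proposed that these numbers define a "nonnormal information capacity".

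Later work has studied particular families of networks. Amplifying circuits have been built by numerical optimisation [5, 6] and from prescribed Schur forms [7]. Nonnormality has been shown to improve information transmission [8], and covariance spectra have been computed for random ensembles [9, 10]. Closest to our question, Bondanelli and Ostojic [11] related transient growth to the symmetric part of $W$, and stored a number of amplified trajectories proportional to $N$ by superposing rank-one terms. To our knowledge, the optimum over all networks has not been determined, with or without Dale's law.

Here we determine it. A Schur decomposition gives an upper bound (Section 2), and a family of triangular Toeplitz networks attains it (Section 3). These networks violate Dale's law. A construction based on Gauss sums turns them into balanced networks at a vanishing cost in power and in dimension (Section 4). We then extend the result to the whole spectrum of variances (Section 5) and describe the structure of optimal networks (Section 6).

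## 2. Counting amplified directions

For a stable network, define
$$\Sigma=2\int_0^\infty e^{t(W-1)}e^{t(W-1)^{\mathsf T}}dt,\qquad Q=2\int_0^\infty e^{t(W-1)^{\mathsf T}}e^{t(W-1)}dt .$$
The matrix $\Sigma$ is the stationary covariance of (1), and $v^{\mathsf T}Qv$ is the energy of the response to an initial state $v$. Both matrices equal the identity when $W=0$. For a gain $M>1$ we count amplified directions in three ways:

- $n_{\rm in}(M)$ is the number of eigenvalues of $Q$ that are at least $M$.
- $n_{\rm out}(M)$ is the number of eigenvalues of $\Sigma$ that are at least $M$.
- $n_{\rm tr}(M,t)$ is the number of singular values of $e^{t(W-1)}$ that are at least $M$. It counts orthogonal inputs that have become orthogonal outputs, at least $M$ times larger, at time $t$.

Fix $g>0$ and $0\le r<1$. Let $\mathcal W_N(g,r)$ be the set of networks with power at most $g^2$ and no eigenvalue of real part above $r$. For $b>0$ put
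$$\ell(b)=\min(b,r)+\sqrt2\,(b-r)_+ ,\qquad \Phi(b)=\frac{g^2}{g^2+\ell(b)^2}.\tag{2}$$

**Theorem 1 (capacity).** *Let $M>1$ and $t>0$. Every $W\in\mathcal W_N(g,r)$ satisfies*
$$n_{\rm in}(M),\ n_{\rm out}(M)\le N\,\Phi\Big(1-\frac1M\Big),\qquad n_{\rm tr}(M,t)\le N\,\Phi\Big(1+\frac{\log M}{t}\Big).\tag{3}$$
*As $N\to\infty$ through even values, each bound is attained up to $o(N)$ by balanced networks in $\mathcal W_N(g,r)$. If $r=0$, these networks can be chosen nilpotent, with all nonzero weights of equal magnitude.*

When $M\to\infty$ and $t$ is left free, the three bounds have the common limit $N\Phi(1)$. We call $\Phi(1)$ the *nonnormal capacity*.

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_p=(N^{-1}\operatorname{Tr}|X|^p)^{1/p}$. The power is thus $\|W\|_2^2$. We write $H=(W+W^{\mathsf T})/2$.

*Proof of (3).* Let $n\ge1$ be one of the three counts, and let $b$ be the corresponding argument of $\Phi$. We first find an orthogonal projection $P$ of rank $n$ with
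$$\operatorname{Tr}PW\ge nb.\tag{4}$$
The covariance solves the Lyapunov equation
$$(W-1)\Sigma+\Sigma(W-1)^{\mathsf T}=-2 .\tag{5}$$
A unit eigenvector $v$ of $\Sigma$ with eigenvalue $\sigma$ therefore satisfies
$$v^{\mathsf T}Wv=1-1/\sigma .\tag{6}$$
This gives (4) for $n_{\rm out}$, and transposition gives it for $n_{\rm in}$.

For $n_{\rm tr}$, let the span of the top $n$ right singular vectors evolve under $\dot x=(W-1)x$, and let $P_s$ project onto it at time $s$. By Liouville's formula, volumes in this subspace grow at the logarithmic rate $\operatorname{Tr}P_s(W-1)$. By time $t$ they have grown by at least $M^n$, so some $P_s$ satisfies (4).

Now pass to a complex Schur basis, in which $W=\Lambda+T$ with $\Lambda=\operatorname{diag}(\lambda_i)$ and $T$ strictly lower triangular. Put $\phi=n/N$ and
$$\rho=\frac1n\sum_i P_{ii}\operatorname{Re}\lambda_i,\qquad \alpha^2=\frac1N\sum_i(P_{ii}-\phi)^2,\qquad \beta^2=\frac2N\sum_{i>j}|P_{ij}|^2 .$$
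Then $\rho\le r$ and $\alpha^2+\beta^2=\|P-\phi\|_2^2=\phi(1-\phi)$. Apply the Cauchy–Schwarz inequality separately to the diagonal and triangular terms of $\operatorname{Tr}PW$, using $\sum\lambda_i=0$ for the former. This gives
$$\phi|\rho|\le\alpha\|\Lambda\|_2,\qquad \sqrt2\,\phi\,(b-\rho)_+\le\beta\|T\|_2 .$$
Since $\|\Lambda\|_2^2+\|T\|_2^2\le g^2$, adding the two inequalities yields
$$\phi\,\big[\,|\rho|+\sqrt2\,(b-\rho)_+\big]\le g\sqrt{\phi(1-\phi)} .$$
The minimum of the bracket over $\rho\le r$ is $\ell(b)$. Hence $\phi\,\ell(b)^2\le g^2(1-\phi)$, which is (3). ∎

The two terms of $\ell$ correspond to the two mechanisms. Eigenvalues supply as much of $b$ as the limit on slowing allows. Feedforward interactions supply the rest, at a price higher by a factor $\sqrt2$.

## 3. Amplification in structured triangular networks

Let $S$ be the shift along a chain of $L$ units and $f$ a real polynomial. The only eigenvalue of $f(S)$ is $f(0)$. Yet until activity reaches the end of the chain, $f(S)$ acts like a normal matrix with eigenvalues $f(e^{i\omega})$. This is a familiar property of Toeplitz matrices [12]. We use it to prescribe growth rates $\operatorname{Re}f(e^{i\omega})$ through a cosine series, as in Gross's conformal Skorokhod embedding [13].

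A *design* consists of a bounded measurable function $h$ on $[0,1]$ and a number $\theta\in[0,1]$ such that
$$\int_0^1h=0,\qquad \int_0^\theta h\le r\theta,\qquad h\le r\ \text{ on }(\theta,1].$$
The values of $h$ on $[0,\theta]$ will be produced by chains, and the others by eigenvalues. If $\rho$ is the mean of $h$ on $[0,\theta]$, the *cost* of the design is
$$\mathcal P=\int_0^1h^2+\int_0^\theta(h-\rho)^2 ,\tag{7}$$
where the last term is zero if $\theta=0$.

**Proposition 2.** *For every design and every $\varepsilon\in(0,1)$ there is a constant $B$ with the following property. For each $t_0\ge1$ and all sufficiently large even $N$, there is a balanced network $W$ with power at most $\mathcal P+\varepsilon$ and no eigenvalue of real part above $r$, such that:*

*(a) For each real $b$, there is a subspace of $\mathbb C^N$ of dimension at least $N\big(|\{h\ge b+\varepsilon\}|-\varepsilon\big)$ on which*
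$$\|e^{tW}v\|\ge(1-\varepsilon)\,e^{bt}\,\|v\|\qquad(0\le t\le t_0).$$
*The same holds for $W^{\mathsf T}$.*

*(b) $\|e^{t(W-1)}\|\le e^{Bt_0}e^{-(1-r)t/2}$ for all $t\ge0$.*

*(c) If $\theta=1$, then $W$ is nilpotent and its nonzero weights have equal magnitude.*

The proof is in Appendix A and uses the construction of Section 4.

*Proof of attainment in Theorem 1.* For $0<\phi<1$ and $b>0$, we exhibit a design with $h=b$ on $[0,\phi]$ and cost
$$\mathcal P=\ell(b)^2\,\frac{\phi}{1-\phi}.\tag{8}$$
If $b\le r$ or $r=0$, put $h=-b\phi/(1-\phi)$ on $(\phi,1]$. Take $\theta=\phi$ in the first case and $\theta=1$ in the second.

If $0<r<b$, define $\theta\in(\phi,1)$ by
$$\frac1\theta-1=\frac{r}{\ell(b)}\Big(\frac1\phi-1\Big).$$
Put $h=r-(b-r)\phi/(\theta-\phi)$ on $(\phi,\theta]$ and $h=-r\theta/(1-\theta)$ on $(\theta,1]$. Then $\rho=r$ and
$$\mathcal P=\frac{r^2}{1/\theta-1}+\frac{2(b-r)^2}{1/\phi-1/\theta},$$
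which equals (8).

Now let $b$ be one of the arguments of $\Phi$ in (3), and let $\phi<\Phi(b)$. By continuity, there are $\phi'>\phi$ and $b'>b$ whose design costs less than $g^2$. For small $\varepsilon$, Proposition 2 gives a network in $\mathcal W_N(g,r)$ and a subspace of dimension at least $\phi N$ on which
$$\|e^{t(W-1)}v\|\ge(1-\varepsilon)\,e^{(b'-\varepsilon-1)t}\,\|v\|\qquad(0\le t\le t_0).\tag{9}$$
If $b=1+t^{-1}\log M$, take $t_0\ge t$. The factor in (9) then exceeds $M$ for small $\varepsilon$, so $n_{\rm tr}(M,t)\ge\phi N$.

If $b=1-1/M$, square (9) and integrate over $[0,t_0]$. For small $\varepsilon$ and large $t_0$, this gives $v^*Qv\ge M\|v\|^2$ on the subspace. Hence $n_{\rm in}(M)\ge\phi N$, and the statement for $W^{\mathsf T}$ gives $n_{\rm out}(M)\ge\phi N$. ∎

Small eigenvalues alone do not guarantee a quick response, because activity can linger in a long chain. The next theorem bounds the duration of the response itself.

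**Theorem 3 (fast transients).** *Let $0<\phi<\Phi(1)$. There is a constant $B=B(g,r,\phi)$ such that, for every $M\ge2$ and all sufficiently large even $N$, some balanced $W\in\mathcal W_N(g,r)$ has*
$$n_{\rm in}(M),\ n_{\rm out}(M),\ n_{\rm tr}(M,t_0)\ \ge\ \phi N\quad\text{for some }t_0\le B\log M,$$
*and*
$$\|e^{t(W-1)}\|\le M^Be^{-(1-r)t/2}\qquad\text{for all }t\ge0.$$
*If $r=0$, then $W$ can be chosen nilpotent, with nonzero weights of equal magnitude.*

*Proof.* Use (9) with $b'=1+2\delta$ for a small $\delta>0$, a sufficiently small $\varepsilon\le\min(\delta,1/2)$, and $t_0=1+\delta^{-1}\log2M$. The gain is at least $M$ throughout $[t_0-1,t_0]$, for both $W$ and $W^{\mathsf T}$. This gives the three counts. Neither the design nor $\varepsilon$ depends on $M$, so Proposition 2(b) gives the decay. ∎

Every perturbation is thus back below its initial size after a time $O(\log M)$. This order is optimal: by (3), $n_{\rm tr}(M,t)\ge\phi N$ forces $t\ge g^{-1}\sqrt\phi\,\log M$. For comparison, a normal network with a variance $M$ has a mode with relaxation time $M$.

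## 4. Networks of excitatory and inhibitory neurons

A unit in the chains above makes connections of both signs. A standard remedy is to add a positive offset to the weights and cancel it with inhibition [14]. An offset applied to every connection has a non-negligible power, so it would not preserve the capacity. We instead encode each sign in the pattern of connections.

Let $x$ be a real $m\times m$ matrix with zero diagonal. We say that $X$ *follows the pattern* $x$ if it is a block matrix $(x_{ij}G_{ij})$, where the $G_{ij}$ are square 0/1 matrices of a common size with at most one 1 in each row and column. The simplest example is $X=x$.

**Theorem 4 (wiring).** *Suppose that $x_{ij}x_{ji}\ge0$ for all $i,j$, and let $\varepsilon>0$. For every $X$ following the pattern $x$, there is a balanced network $W$, with at most $1+\varepsilon$ times the power of $X$, that is unitarily equivalent to*
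$$X\oplus\dots\oplus X\oplus Z .$$
*Here $Z^2=0$, the block $Z$ occupies at most a fraction $\varepsilon$ of the dimensions, and $\|Z\|$ is bounded in terms of $x$ and $\varepsilon$ only.*

*Suppose further that $x_{ij}x_{ji}=0$ for all $i,j$, and that every nonzero entry of $x$ has the form $\pm2^k3^l$ with $k,l\in\mathbb Z$. Then the nonzero weights of $W$ can be given equal magnitude.*

The main step is the following lemma. It uses the quadratic phases known from mutually unbiased bases [15]. Write $X^{\rm abs}$ for the matrix of absolute values of the entries of $X$.

**Lemma 5.** *Let $e_1,\dots,e_m\in\{\pm1\}$ satisfy $e_ie_jx_{ij}x_{ji}\ge0$, and let $D$ be the block diagonal matrix of these signs. For every sufficiently large prime $q\equiv1\pmod4$, there are 0/1 matrices $A_{ij}$ of size $q^3$ such that, for every $X$ following the pattern $x$,*
$$\widehat X=\big(q^{-1}e_j\,|x_{ij}|\;G_{ij}\otimes A_{ij}\big)_{i,j}$$
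*has the same power as $X$. It is unitarily equivalent to the direct sum of $q^3-q^2$ copies of $X$, a zero matrix, and $qX^{\rm abs}D$. The last summand acts on the vectors that are constant in the second tensor factor.*

*Proof.* Put $s_{ij}=e_j\operatorname{sgn}x_{ij}$ when $x_{ij}\ne0$. By hypothesis, this extends to a symmetric assignment of signs to all pairs $i\ne j$.

Let $\chi$ be the quadratic character of $\mathbb F_q$. Every fixed graph is an induced subgraph of the Paley graph on $\mathbb F_q$ for all large primes $q\equiv1\pmod 4$ [16]. We can therefore choose $\alpha_i,\beta_i\in\mathbb F_q$ with
$$\chi(\alpha_i-\alpha_j)=s_{ij},\qquad\chi(\beta_i-\beta_j)=1\qquad(i\ne j).$$
For $i\neq j$, let $A_{ij}$ act on functions on $\mathbb F_q^3$ by summing over a paraboloid:
$$(A_{ij}F)(p)=\sum_{u,v\in\mathbb F_q}F\Big(p+\Big(u,\ v,\ \frac{u^2}{\alpha_i-\alpha_j}+\frac{v^2}{\beta_i-\beta_j}\Big)\Big).$$
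This is a 0/1 matrix with $q^2$ ones in each row, so $\widehat X$ has the same power as $X$.

Let $\psi(u)=e^{2\pi\mathrm iu/q}$. Each character $p\mapsto\psi(\xi p_1+\eta p_2+\zeta p_3)$ is an eigenvector of every $A_{ij}$. If $\zeta=0$, the eigenvalue is $q^2$ for $\xi=\eta=0$ and zero otherwise. If $\zeta\ne0$, apply Gauss's formula
$$\sum_u\psi(cu^2+\xi u)=\chi(c)\sqrt q\;\psi\big(-\xi^2/(4c)\big)\qquad(c\ne0)$$
to both variables. Since $\chi(\zeta)^2=1$, the eigenvalue is
$$q\,s_{ij}\,\omega_i\overline{\omega_j},\qquad\text{where }\ \omega_i=\psi\Big(-\frac{\alpha_i\xi^2+\beta_i\eta^2}{4\zeta}\Big).$$
On each of these $q^3-q^2$ characters, $\widehat X$ acts as $(\omega_i\,x_{ij}G_{ij}\,\overline{\omega_j})_{i,j}$. This is a unitary conjugate of $X$. ∎

*Proof of the first part of Theorem 4.* Apply Lemma 5 to $X\oplus X$, making the first copy excitatory and the second inhibitory. Let $\Pi$ be the projection onto constant functions on $\mathbb F_q^3$, all of whose entries equal $q^{-3}$. Add the connections $qX^{\rm abs}\otimes\Pi$ from the excitatory to the inhibitory half, and $-qX^{\rm abs}\otimes\Pi$ in the opposite direction.

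These connections respect Dale's law and multiply the power by $1+1/q$. They change only the last summand of Lemma 5, which becomes
$$q\begin{pmatrix}X^{\rm abs}&-X^{\rm abs}\\ X^{\rm abs}&-X^{\rm abs}\end{pmatrix}.$$
This is the balanced motif of Murphy and Miller [2]. It has square zero and annihilates the uniform vector, so all rows of $W$ sum to zero. Its norm is at most $2q\sum|x_{ij}|$. Together with the zero summand it forms $Z$, which occupies a fraction $1/q$ of the dimensions. Take $q\ge1/\varepsilon$. ∎

The second part is proved in Appendix B.

## 5. The cost of a spectrum of variances

The capacity concerns one level of the variance spectrum. We now treat all levels together. Let $\sigma_1\ge\dots\ge\sigma_N$ be the eigenvalues of $\Sigma$, and define the *profile*
$$h_W(y)=1-1/\sigma_{\lceil Ny\rceil},\qquad 0<y\le1 .$$
By (6), its values are the diagonal entries of $H$ in an eigenbasis of $\Sigma$. Hence $\int h_W=0$ and $\int h_W^2\le\|H\|_2^2$.

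For a bounded nonincreasing $h\le1$ with $\int_0^1 h=0$, let $\theta$ be the largest number in $[0,1]$ with $\int_0^\theta h\ge r\theta$. Set
$$\mathcal P_r(h)=\int_0^1h^2+\int_0^\theta(h-r)^2 .\tag{10}$$

**Theorem 6 (tradeoff between amplification and slowing).** *Every network with no eigenvalue of real part above $r$ has power at least $\mathcal P_r(h_W)$. For every $h$ as above, $\mathcal P_r(h)$ is the least limiting power of a sequence of such networks whose profiles converge to $h$ in $L^1$. The minimum is attained by balanced networks. If $r=0$, they can be chosen nilpotent, with nonzero weights of equal magnitude.*

*Proof.* By (5), the matrix $\Sigma^{-1/2}W\Sigma^{1/2}$ has symmetric part $1-\Sigma^{-1}$. By Ky Fan's theorem, the real parts of the eigenvalues of a matrix are majorised by the eigenvalues of its Hermitian part [17, Ch. III]. Let $\kappa$ be the nonincreasing step function listing the $\operatorname{Re}\lambda_i$. Then
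$$\int_0^y\kappa\le\min\Big(ry,\int_0^yh_W\Big),$$
with equality at $y=1$. The right side is the primitive of the nonincreasing function equal to $r$ on $[0,\theta]$ and to $h_W$ afterwards. That function therefore majorises $\kappa$, and $\int\kappa^2\le r^2\theta+\int_\theta^1h_W^2$. Using $\int_0^\theta h_W=r\theta$, we obtain
$$\|W\|_2^2=2\|H\|_2^2-\frac1N\operatorname{Tr}W^2\ \ge\ 2\int h_W^2-\int\kappa^2\ \ge\ \mathcal P_r(h_W).$$

This bound passes to $L^1$ limits by Fatou's lemma. Indeed, if $r=0$, then $\theta=1$ for every profile. If $h\le r$, the last term of (10) vanishes. Otherwise $\int_0^yh>ry$ on $(0,\theta)$, so the values of $\theta$ for the approximating profiles have lower limit at least $\theta$.

Conversely, $(h,\theta)$ is a design of cost $\mathcal P_r(h)$. Apply Proposition 2 with $\varepsilon\to0$ and $t_0\to\infty$. Squaring and integrating part (a) for $W^{\mathsf T}$ gives $\liminf h_W\ge h$ at every continuity point of $h$ in $(0,1)$. The profiles are bounded in $L^2$, so $\int(h-h_W)_+\to0$. Both functions have mean zero, and hence $h_W\to h$ in $L^1$. ∎

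In particular,
$$\mathcal P_0(h_W)=2\int h_W^2\le2\|H\|_2^2\le2\|W\|_2^2 .\tag{11}$$
The profile of any stable network, however slow, can therefore be approximated by nilpotent balanced networks with asymptotically at most twice its power. Symmetric networks give equality in (11), so the factor two is optimal.

## 6. Network structure at capacity

### Reciprocal connections

The structured example of [1] anticorrelates reciprocal weights. Define the *reciprocity* of a nonzero network as $\sum w_{ij}w_{ji}/\sum w_{ij}^2$.

**Corollary 7.** *Let $-1<c\le0$. For stable networks with power at most $g^2$ and reciprocity at most $c$, the bounds (3) hold with*
$$\Phi(b)=\frac{(1+c)g^2}{(1+c)g^2+2b^2}.$$
*They are attained up to $o(N)$ by networks whose eigenvalues all have real part zero.*

*Proof.* We have $\|H\|_2^2\le(1+c)g^2/2$. By (4),
$$\phi b\le N^{-1}\operatorname{Tr}(P-\phi)H\le\sqrt{\phi(1-\phi)}\,\|H\|_2,$$
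which gives the bounds.

For attainment, take a nilpotent network $W_0$ from Theorem 1 with power budget $(1+c)g^2$. Let $g_0^2$ be its power, and set
$$W=\begin{pmatrix}W_0&-\omega\\ \omega&W_0\end{pmatrix},\qquad\omega^2=\frac{-c\,g_0^2}{1+c}.$$
This network has power at most $g^2$, reciprocity $c$ and eigenvalues $\pm\mathrm i\omega$. The added rotation commutes with $W_0\oplus W_0$, so it leaves the three amplified fractions unchanged. ∎

At fixed power, anticorrelation thus lowers the capacity. Slowing raises the capacity only if the reciprocity is allowed to be positive.

### Uniqueness without slowing

**Theorem 8.** *Let $M_N\to M\in(1,\infty]$, and put $b=1-1/M$ and $\phi=g^2/(g^2+2b^2)$. Suppose that $W_N\in\mathcal W_N(g,0)$, and that $n_{\rm out}(M_N)/N\to\phi$ or $n_{\rm in}(M_N)/N\to\phi$. Then there are unitary matrices $U_N$ with $\|U_NW_NU_N^*-T_N\|_2\to0$, where*
$$(T_N)_{ij}=\frac{2b}{1-\phi}\cdot\frac{\sin\pi\phi(i-j)}{\pi(i-j)}\quad\text{for }i>j,\qquad (T_N)_{ij}=0\quad\text{for }i\le j.\tag{12}$$

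The proof is in Appendix C. Up to a negligible part of its power, an optimal network is a hidden delay line whose forward weights are the causal half of an ideal low-pass filter.

## 7. Discussion

At equal synaptic power, wiring alone separates weak amplifiers from very strong ones. In the sparse random ensemble of [1], the power is close to the square of the spectral radius. For radius $1/2$, the nonnormal contribution reported there is less than 10% of the baseline variance. With power $1/4$, a well-wired balanced network of equal-strength synapses can amplify nearly one ninth of all directions by any prescribed factor, and all its eigenvalues are zero. With power $1$ the fraction is one third.

The tradeoff between amplification and slowing is correspondingly mild. As $r$ goes from 0 to 1, the capacity rises only from $g^2/(g^2+2)$ to $g^2/(g^2+1)$. Dale's law and exact balance do not lower it at any $r$.

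These results have three main limitations. The dynamics are linear, and the amplified patterns are chosen by the construction. Attainment is asymptotic: the networks of Section 4 are very large, and we do not prescribe their connection density. Equal synaptic strengths are shown to suffice only for the optimum at $r=0$. The exact capacity at a fixed connection density remains open, as does the best constant in the duration $O(\log M)$.

## Appendix A. Synthesis of a design

We prove Proposition 2.

**Choice of chains.** If $\theta<1$, raising it slightly preserves the conditions on a design and changes the cost arbitrarily little. We may therefore assume that $\theta$ is positive and rational. Take $m$ with $\theta m$ an integer, and take $m=1$ if $\theta=1$. For $\theta m<j\le m$, let $\lambda_j\le r$ be the mean of $h$ on $((j-1)/m,j/m]$.

Let $\rho+\sum_{k=1}^df_k\cos k\omega$ be a partial sum of the cosine series of $\omega\mapsto h(\theta\omega/\pi)$ on $[0,\pi]$. Put $f(z)=\rho+\sum_{k=1}^d f_kz^k$ and
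$$X=f(S)^{\oplus\theta m}\oplus\bigoplus_{j>\theta m}\lambda_j1_L .$$
The eigenvalues of $X$ are real and at most $r$, and its trace is zero. By Bessel's inequality, $\theta\sum f_k^2\le2\int_0^\theta(h-\rho)^2$. The power of $X$ is therefore at most
$$\theta\rho^2+2\int_0^\theta(h-\rho)^2+\int_\theta^1h^2=\mathcal P .$$
If $\theta=1$, then $\rho=0$, and we move each $f_k$ to a nearby number $\pm2^i3^j$. Such numbers are dense in $\mathbb R$.

Let $\tilde h(y)$ equal $\operatorname{Re}f(e^{\mathrm i\pi y/\theta})$ on $[0,\theta]$ and $\lambda_j$ on the remaining cells. It can be made arbitrarily close to $h$ in $L^2$. Fix all choices so that the power is at most $\mathcal P+\varepsilon/2$, and $|\tilde h-h|\le\varepsilon$ outside a set of measure $\varepsilon/4$. None of these choices depends on $t_0$.

**Growth.** Let $B_0\ge1$ bound $|\rho|+\sum|f_k|$ and all the $|\lambda_j|$. Put $K=\lceil\log_2(2e^{3B_0t_0}/\varepsilon)\rceil$. Let $L$ be the smallest multiple of $2d+1$ that is at least $4(K+2)d/\varepsilon$. Thus $L=O(t_0)$.

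Let $C$ be obtained from $X$ by replacing $S$ with the cyclic shift. It is normal, and $\|X\|,\|C\|\le B_0$. Let $E_b$ be its spectral subspace for the eigenvalues of real part at least $b$. The set where $\operatorname{Re}f(e^{\mathrm i\omega})\ge b$ consists of at most $2d$ arcs, so
$$\frac{\dim E_b}{mL}\ge|\{\tilde h\ge b\}|-\frac{2d}L .$$
Let $V$ consist of the vectors that vanish on the last $Kd$ sites of every chain. Then $V\cap E_b$ has relative dimension at least $|\{h\ge b+\varepsilon\}|-\varepsilon/2$.

For a unit vector $v\in V$, we have $X^iv=C^iv$ for $i\le K$. Hence, for $t\le t_0$,
$$\|e^{tX}v-e^{tC}v\|\le2\sum_{i>K}\frac{(B_0t_0)^i}{i!}\le2^{1-K}e^{2B_0t_0}\le\varepsilon e^{-B_0t_0}\le\varepsilon\|e^{tC}v\| .$$
On $E_b$ we have $\|e^{tC}v\|\ge e^{bt}\|v\|$. This proves the inequality in (a) for $X$ on $V\cap E_b$. Reversing the chains turns $X$ into $X^{\mathsf T}$, so the same holds for the transpose.

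**Decay.** Put $\eta=(1-r)/2$. Since $(f(S)-\rho)^L=0$,
$$\|e^{t(X-1)}\|\le e^{-2\eta t}\sum_{i<L}\frac{(B_0t)^i}{i!}\le(B_0/\eta)^Le^{-\eta t}.$$
As $L=O(t_0)$, this proves (b) for $X$.

**Wiring.** Write $X=\sum_{k=0}^dF_k\otimes S^k$ with $m\times m$ matrices $F_k$. The matrix $F_0$ is symmetric with trace zero, so it has zero diagonal in some orthonormal basis. (Choose a unit vector on which its quadratic form vanishes, and continue in the orthogonal complement.) Express all the $F_k$ in this basis.

Group the units by their index in $\{1,\dots,m\}$ and by their position modulo $2d+1$. Then $X$ follows a pattern $x$ of size $m(2d+1)$ that has zero diagonal and does not depend on $L$. Groups with different residues are connected in at most one direction. Groups with equal residues are connected through the symmetric matrix $F_0$. So Theorem 4 applies. If $\theta=1$, then $m=1$ and $F_0=0$, and its second part applies, which gives (c).

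Apply Theorem 4 with a tolerance so small that the power stays below $\mathcal P+\varepsilon$ and $Z$ occupies at most a fraction $\varepsilon/4$ of the dimensions. Since $e^{t(Z-1)}=e^{-t}(1+tZ)$ and $\|Z\|$ is bounded independently of $L$, property (b) persists.

Finally, for large even $N$, take as many disjoint copies of this network as fit, and add unconnected neurons, half of each type. This loses at most a further fraction $\varepsilon/4$ of the dimensions and does not increase the power. ∎

## Appendix B. Synapses of equal strength

We prove the second part of Theorem 4 by encoding the size of each weight in a number of synapses.

Choose $\gamma>0$ such that every nonzero entry of $x$ satisfies
$$|x_{ij}|\,2^{k_{ij}}12^{l_{ij}}=\gamma$$
with integers $k_{ij},l_{ij}\ge0$. Fix normalised Hadamard matrices of orders 2 and 12, that is, orthogonal matrices with entries of constant magnitude.

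We build a tensor product of copies of $\mathbb R^2$ and $\mathbb R^{12}$, in which each factor is owned by one or two indices. For each nonzero $x_{ij}$, create $k_{ij}$ factors $\mathbb R^2$ and $l_{ij}$ factors $\mathbb R^{12}$ owned jointly by $i$ and $j$. Each unordered pair is treated at most once, because $x_{ij}x_{ji}=0$. Then add private factors until all indices own equally many factors of each dimension, and each index $i$ has a distinguished private factor $\mathbb R^2$. Let $\Delta$ be the product of the dimensions owned by any one index.

Let $U_i$ act as the Hadamard matrix on each factor owned by $i$, and as the identity elsewhere. In $U_iU_j^{\mathsf T}$, the Hadamard matrices cancel on the shared factors. For $x_{ij}\ne0$, the remaining ones have total dimension $(\Delta/2^{k_{ij}}12^{l_{ij}})^2$. All nonzero entries of $x_{ij}U_iU_j^{\mathsf T}$ therefore equal $\pm\gamma/\Delta$. The matrix
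$$Y=\big(x_{ij}\,U_iU_j^{\mathsf T}\otimes G_{ij}\big)_{i,j}$$
is orthogonally equivalent to a direct sum of copies of $X$. It follows the pattern $(x_{ij}U_iU_j^{\mathsf T})_{i,j}$, which has no reciprocal pairs. Lemma 5 thus applies to $Y$ with any choice of signs.

In block $j$, choose the signs $D_j$ given by $\operatorname{diag}(1,-1)$ on the distinguished factor of $j$. Exactly half of the neurons are then excitatory. For $i,k\ne j$, both $(U_iU_j^{\mathsf T})^{\rm abs}$ and $(U_jU_k^{\mathsf T})^{\rm abs}$ act on this factor as a multiple of the all-ones matrix. Hence $(U_iU_j^{\mathsf T})^{\rm abs}D_j$ has zero row sums, and
$$(U_iU_j^{\mathsf T})^{\rm abs}\,D_j\,(U_jU_k^{\mathsf T})^{\rm abs}=0 .$$
It follows that $Y^{\rm abs}D$ has zero row sums and square zero.

For large $q$, the network $W=\widehat Y$ of Lemma 5 therefore has all the required properties without any added connections. Its nonzero weights are $\pm\gamma/(q\Delta)$. ∎

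## Appendix C. Uniqueness of the optimal network

We prove Theorem 8, dropping the index $N$ from $W$. Since $T_N^{\mathsf T}$ is conjugate to $T_N$ by a permutation, it suffices to treat $n=n_{\rm out}(M_N)$. Put $a=g^2/(2b)$, so that $\phi=a/(a+b)$.

**The symmetric part.** The real parts of the eigenvalues are nonpositive and sum to zero, so they all vanish. In the Schur form $W=\Lambda+T$, this gives $\|H\|_2^2=\|T\|_2^2/2\le ab$.

Let $P$ project onto the top $n$ eigenvectors of $\Sigma$, and put $H_0=(a+b)P-a$. Then $\|H_0\|_2^2\to ab$, and (6) gives $N^{-1}\operatorname{Tr}HH_0\ge ab-o(1)$. Consequently
$$\|H-H_0\|_2\to0,\qquad\|T\|_2\to g,\qquad\|\Lambda\|_2\to0 .\tag{13}$$

**Approximation by a normal matrix.** Let $W'=PWP+(1-P)W(1-P)$, and work in an eigenbasis of $\Sigma$. By (6) and (13), only $o(N)$ indices $j>n$ have $\sigma_j>1$. The corresponding rows and columns of $W-W'$ form a matrix of rank $o(N)$ and bounded power, which tends to zero in $\|\cdot\|_1$.

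For the other $j>n$ and for $i\le n$, equation (5) reads $W_{ij}\sigma_j+\sigma_iW_{ji}=0$. Therefore
$$|W_{ji}|\le|W_{ij}|\le\frac{2|H_{ij}|}{1-1/M_N}.$$
Since $(H_0)_{ij}=0$, it follows from (13) that $\|W-W'\|_1\to0$.

The matrix $K=H_0+(W'-W'^{\mathsf T})/2$ is normal, and $\|K-W'\|_2\le\|H-H_0\|_2\to0$. Let $\mu$ be any subsequential limit of its eigenvalue distributions. Then $\mu$ is supported on the lines $\operatorname{Re}\zeta=b$ and $\operatorname{Re}\zeta=-a$. It has mean zero and second moment at most $g^2$.

**Identification of $\mu$.** Take $z$ outside the closed strip between these lines, and $\delta>0$. Mirsky's inequality [17, Ch. IV] bounds the $\ell^1$ distance between the ordered singular values $s_i$ of two matrices by the trace norm of their difference. Hence
$$\frac1N\log|\det(z-W)|\le\frac1N\sum_i\log\big(\delta+s_i(z-K)\big)+\frac{\|W-K\|_1}\delta .$$
The left side tends to $\log|z|$, because the eigenvalues of $W$ are imaginary and $\|\Lambda\|_2\to0$. Letting $N\to\infty$ and then $\delta\to0$ gives
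$$u(z):=\int\log|1-\zeta/z|\,d\mu(\zeta)\ge0 .$$
The function $u$ is harmonic in each of the two half-planes outside the strip. The inequality $\log|1-w|\le-\operatorname{Re}w+|w|^2/2$ gives $u(y)\le g^2/(2y^2)$ for real $y$ in these half-planes. By Harnack's inequality, a positive harmonic function on a half-plane cannot decay faster than $1/|y|$ along a normal ray. So $u$ vanishes on both half-planes.

Differentiating gives $\int(z-\zeta)^{-1}d\mu=1/z$ there. By uniqueness of the Laplace transform,
$$\int e^{t\zeta}\,d\mu(\zeta)=1\qquad\text{for all real }t.\tag{14}$$
Let $m_+(t)$ and $m_-(t)$ be the integrals of $e^{\mathrm it\operatorname{Im}\zeta}$ against $\mu$ over the right and left lines. Equation (14) at $t$, and its complex conjugate at $-t$, give
$$e^{bt}m_++e^{-at}m_-=1,\qquad e^{-bt}m_++e^{at}m_-=1 .$$
These equations determine $m_\pm(t)$ for $t\ne0$. Thus at most one probability measure on the two lines satisfies (14).

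Now $T_N=f(S)$, where $S$ is the shift on $N$ sites and
$$f(z)=\frac{2(a+b)}\pi\sum_{k\ge1}\frac{\sin\pi\phi k}{k}\,z^k .$$
On the unit circle, $\operatorname{Re}f$ equals $b$ for $|\omega|<\pi\phi$ and $-a$ for $\pi\phi<|\omega|\le\pi$. For real $t$, the function $e^{tf}$ is bounded and analytic in the disc, with value 1 at the origin. The distribution of $f(e^{\mathrm i\omega})$ therefore satisfies (14), and so it equals $\mu$. Its second moment is $2ab=g^2$.

**Conclusion.** We obtain $\liminf\|K\|_2\ge g$. Hence $\|W-W'\|_2^2=\|W\|_2^2-\|W'\|_2^2\to0$, and $\|W-K\|_2\to0$. Moreover, the eigenvalue distribution of $K$ converges to $\mu$ together with its second moment.

Truncating the series for $f$ and closing the chain into a ring shows that $T_N$ is also within $o(1)$, in $\|\cdot\|_2$, of normal matrices with this property. The two lists of eigenvalues can then be matched with vanishing mean square error. A unitary matrix that maps the corresponding eigenvectors to each other gives the claim. ∎

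## References

1. G. Hennequin, T. P. Vogels and W. Gerstner, Nonnormal amplification in random balanced neuronal networks, *Phys. Rev. E* 86, 011909 (2012); arXiv:1204.2945.
2. B. K. Murphy and K. D. Miller, Balanced amplification: a new mechanism of selective amplification of neural activity patterns, *Neuron* 61, 635 (2009).
3. M. S. Goldman, Memory without feedback in a neural network, *Neuron* 61, 621 (2009).
4. S. Ganguli, D. Huh and H. Sompolinsky, Memory traces in dynamical systems, *Proc. Natl. Acad. Sci. USA* 105, 18970 (2008).
5. G. Hennequin, T. P. Vogels and W. Gerstner, Optimal control of transient dynamics in balanced networks supports generation of complex movements, *Neuron* 82, 1394 (2014).
6. J. C. Ferguson, DAGGER: gradient-free construction of transiently amplifying networks under hard connectivity constraints, arXiv:2606.01227 (2026).
7. G. Christodoulou, T. P. Vogels and E. J. Agnes, Regimes and mechanisms of transient amplification in abstract and biological neural networks, *PLoS Comput. Biol.* 18, e1010365 (2022).
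8. G. Baggio, V. Rutten, G. Hennequin and S. Zampieri, Efficient communication over complex dynamical networks: the role of matrix non-normality, *Sci. Adv.* 6, eaba2282 (2020).
9. Y. Hu and H. Sompolinsky, The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics, *PLoS Comput. Biol.* 18, e1010327 (2022).
10. P. Feng, Covariance spectra of random linear systems near instability, arXiv:2610.34920 (2026).
11. G. Bondanelli and S. Ostojic, Coding with transient trajectories in recurrent neural networks, *PLoS Comput. Biol.* 16, e1007655 (2020).
12. L. Reichel and L. N. Trefethen, Eigenvalues and pseudo-eigenvalues of Toeplitz matrices, *Linear Algebra Appl.* 162–164, 153 (1992).
13. R. Gross, A conformal Skorokhod embedding, *Electron. Commun. Probab.* 24 (2019).
14. C. Parisien, C. H. Anderson and C. Eliasmith, Solving the problem of negative synaptic weights in cortical models, *Neural Comput.* 20, 1473 (2008).
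15. W. K. Wootters and B. D. Fields, Optimal state-determination by mutually unbiased measurements, *Ann. Phys.* 191, 363 (1989).
16. B. Bollobás and A. Thomason, Graphs which contain all small graphs, *European J. Combin.* 2, 13 (1981).
17. R. Bhatia, *Matrix Analysis*, Springer (1997).
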